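# A Barrier to Ergodicity for Explicit Approximations of SDEs: Polynomial Methods and Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an SDE with additive, possibly degenerate, noise has a polynomial time discretization that reproduces its equilibrium. For polynomial drift this class contains all explicit Runge–Kutta methods and the Verlet-type splittings of molecular dynamics. The main result is a barrier which does not depend on the method. Suppose that the SDE is dissipative and satisfies Hörmander's condition, and that some periodic forcing in the directions of the noise produces a non-degenerate unstable periodic orbit. Fix a compact set. Then every consistent polynomial method with rational or algebraic coefficients, run with a small enough time-step, almost surely leaves that set for ever. Started in the set, it grows doubly exponentially with positive probability.

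The barrier is sharp in two classes of problems. For the Langevin equation with a polynomial potential, under a standard confinement condition, it applies unless the potential is quadratic. For dissipative quadratic drifts with saturating noise it applies unless the drift is a cascade of linear systems. In the excluded cases the Euler–Maruyama method has a tight family of invariant measures. We also prove the almost sure blow-up of Euler–Maruyama conjectured by Mattingly, Stuart and Higham for their Lorenz and quartic Langevin examples, for every time-step and with no arithmetic restriction.

**Key Words:** Stochastic Differential Equations, Explicit Methods, Transience, Hypoelliptic Diffusions, Algebraic Entropy, Langevin Equation, Lorenz Equations.

## 1 Introduction

The aim of this paper is to decide whether the long-time failure of explicit methods for nonlinear SDEs can be cured by a better choice of method. We show that in wide generality it cannot, so long as each step is a polynomial in the current state and the Brownian increment. The obstruction can be read off from the SDE, and it is present even when the noise is highly degenerate.

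Mattingly, Stuart and Higham [13] proved geometric ergodicity for several classes of SDEs with degenerate noise and locally Lipschitz drift, and studied implicit methods which inherit it. They showed that the Euler–Maruyama method blows up with positive probability for one scalar equation. From experiments on problems including the Langevin and Lorenz equations, they conjectured that it eventually blows up for every time-step [13, section 9].

Related negative results include transience for one-dimensional gradient problems [17], divergence of moments [7, 19], and the exploding trajectories discussed in [14]. The danger of unbounded noise is also familiar in nonlinear time series [3]. Arguments of this kind treat a given recursion by finding a region in which its leading term dominates. For a general method no such region is apparent, since leading terms may cancel and degenerate noise may be unable to reach the region. The tamed and adaptive methods which repair Euler–Maruyama [5, 8, 9] are not polynomial. We know of no published result showing that this is necessary.

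Our conclusions are as follows.

- **The barrier (Theorem 3.4).** Assume dissipativity, Hörmander's condition, and the existence of one non-degenerate unstable periodic orbit under periodic forcing. Then no consistent polynomial method with algebraic coefficients has a tight family of invariant measures as $\Delta t\to0$. The order, the degree and the number of stages are unrestricted.
- **The Langevin equation (Theorem 4.2).** Under the confinement condition of [13], the barrier applies to every polynomial potential which is not quadratic.
- **Dissipative problems (Theorem 5.2).** For quadratic drift and saturating noise, the barrier applies unless the drift is a cascade of linear systems. For dissipative cascades, of any degree, Euler–Maruyama does have a tight family of invariant measures.
- **The conjecture (Theorems 4.3 and 5.3).** For the Langevin equation with a polynomial potential of degree at least three, and for the Lorenz equations with noise in the first two components, the Euler–Maruyama iterates tend to infinity almost surely. This holds for every time-step and initial condition, and for real coefficients.

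Everything rests on one number, the exponential growth rate $\lambda$ of the degree of the $n$-step map. Its logarithm is a version of the algebraic entropy of [2]. Section 2 shows that $\lambda>1$ forces blow-up for a polynomial Markov chain with algebraic coefficients, wherever the chain acquires a density. The key point is that a non-zero algebraic number of small height cannot be very small, so leading terms cannot nearly cancel. Section 3 shows that $\lambda>1$ for every consistent method. Here the key point is Bernstein's inequality: polynomials which stay bounded while their derivatives grow exponentially must have exponentially growing degree. Sections 4 and 5 contain the applications. The two longer proofs are in the appendices.

Several ingredients have precedents. Degree growth and escape rates are related for polynomial maps of $\mathbb C^2$ in [4]. For degree growth and heights see [12, 20], and for the use of arithmetic to exclude near-cancellation in complex dynamics see [10]. Bounds on multipliers in terms of the degree are classical in one complex variable [16]. The saturation technique of subsection 3.3 comes from control theory [1, 6, 11], and the norm used in section 5 goes back to [18].

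There are three limitations. The general barrier assumes algebraic coefficients, as those stored in a computer are; we do not know whether this assumption can be dropped. For drifts of degree three or more with no unstable orbit, our negative result covers only Euler–Maruyama with non-degenerate noise. Finally, we do not estimate the time to blow-up, which may be very long.

## 2 Polynomial Markov Chains

In this section we state the criterion for blow-up used in the rest of the paper. The proofs are in Appendix A.

Let $H:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be a polynomial map, and let the $\xi_n$ be independent $\mathcal N(0,vI)$ vectors with $v>0$. Consider

$$X_{n+1}=H(X_n,\xi_n),\qquad X_0=x. \tag{2.1}$$

Then $X_n=H_n(x;\xi_0,\dots,\xi_{n-1})$ for a polynomial map $H_n$. Let $e_n=\max\{1,\deg_xH_n\}$. Since $e_{n+k}\le e_ne_k$, the limit

$$\lambda=\lim_{n\to\infty}e_n^{1/n}$$

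exists. Define the open set

$$U=\{x:\text{ for some } n \text{ the map } \xi\mapsto H_n(x;\xi)\text{ has rank } d \text{ at some point}\}.$$

Suppose that $\lambda>1$. We call $N_j\to\infty$ a *record sequence* if there are $1<\mu_1\le\mu_2\le\cdots$, converging to $\lambda$, with

$$e_{N_j-k}\le\mu_j^{-k}e_{N_j},\qquad 0\le k\le N_j. \tag{2.2}$$

Record sequences exist: for $\mu<\lambda$ the sequence $e_n\mu^{-n}$ is unbounded, and so equals its running maximum infinitely often. Let $c_n$ be the largest modulus of a coefficient in $H_n$ of a monomial $x^\alpha\xi^\beta$ with $|\alpha|=e_n$.

**Assumption 2.1** *We have $\lambda>1$, and there is an $M$ such that $c_N\ge\exp(-Me_N)$ for all $N$ in some record sequence.*

The second part of this assumption is usually automatic.

**Lemma 2.2** *(i) If $\lambda>1$ and the coefficients of $H$ are algebraic numbers, then Assumption 2.1 holds.*

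*(ii) Let the coefficients of $H$ be polynomials, with real algebraic coefficients, in a parameter $\theta\in\mathbb R^l$. Then Assumption 2.1 holds for Lebesgue almost every $\theta$ at which $\lambda>1$.*

**Theorem 2.3** *Let Assumption 2.1 hold.*

*(i) For every $x\in U$,*
$$\mathbb P^x\Big(\liminf_{n\to\infty}\lambda^{-n}\log|X_n|>0\Big)>0.$$

*(ii) For every $x\in\mathbb R^d$ the chain almost surely visits each compact subset of $U$ only finitely often. Every invariant probability measure gives $U$ zero mass.*

*In particular, if $U=\mathbb R^d$ then $|X_n|\to\infty$ almost surely.*

## 3 Time Discretization

### 3.1 Setting

Consider the SDE

$$dx=Y(x)\,dt+\Sigma\,dW, \tag{3.1}$$

where $Y\in C^\infty(\mathbb R^d,\mathbb R^d)$ and $\Sigma$ is any $d\times m$ matrix. *Hörmander's condition* holds at $x$ if the ideal generated by the columns of $\Sigma$, in the Lie algebra generated by these columns and $Y$, spans $\mathbb R^d$ at $x$. Our other hypotheses concern the control problem

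$$\dot x=Y(x)+\Sigma u(t). \tag{3.2}$$

**Condition 3.1 (Dissipativity)** *There is a $C^1$ function $V$, with $V(x)\to\infty$ as $|x|\to\infty$, such that for each $M>0$*
$$\langle\nabla V(x),Y(x)+\Sigma u\rangle<0$$
*for all $|u|\le M$ and all $x$ outside a ball depending on $M$.*

Solutions of (3.2) then exist for all positive time. For a piecewise constant control $u$ on $[0,T]$, let $\Phi_u$ be the map $x(0)\mapsto x(T)$. We call $\Phi_u$ a *control map*.

**Condition 3.2 (Instability)** *Some control map $\Phi_u$, with $u$ defined on $[0,T]$, has a fixed point $x_*$ such that $D\Phi_u(x_*)$ has spectral radius $\varrho>1$ and does not have $1$ as an eigenvalue.*

An unstable hyperbolic equilibrium of $Y$ is enough. We will see that the condition can also hold when the unforced flow is globally stable.

We study approximations

$$X_{n+1}=H^{\Delta t}(X_n,\Delta W_n),\qquad \Delta W_n=W((n+1)\Delta t)-W(n\Delta t), \tag{3.3}$$

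where $\Delta t$ ranges over a set of positive numbers accumulating at zero.

**Definition 3.3** *The method (3.3) is a consistent polynomial method if each $H^{\Delta t}$ is a polynomial map and, as $\Delta t\to0$,*
$$\frac{H^{\Delta t}(x,\Delta t\,u)-x}{\Delta t}\to Y(x)+\Sigma u$$
*in $C^1$ on compact sets of $(x,u)$. It is statistically stable if, along some sequence $\Delta t\to0$, it has a tight family of invariant probability measures.*

The basic example, for polynomial $Y$, is the Euler–Maruyama method

$$X_{n+1}=X_n+\Delta t\,Y(X_n)+\Sigma\Delta W_n. \tag{3.4}$$

Methods using further Gaussian variables are included by appending zero columns to $\Sigma$. The degree of $H^{\Delta t}$ need not be bounded as $\Delta t\to0$. When it is bounded, rounding the coefficients to rationals with error $o(\Delta t)$ preserves consistency.

Statistical stability is a weak requirement. It holds for any method whose invariant measures converge weakly to that of the SDE.

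### 3.2 The Barrier

**Theorem 3.4** *Let Conditions 3.1 and 3.2 hold, let $0<\chi<T^{-1}\log\varrho$, and let $K$ be a compact set on which Hörmander's condition holds. For every consistent polynomial method there is a $\Delta t_c>0$ such that, for $\Delta t<\Delta t_c$, the chain (3.3) satisfies*
$$\lambda\ge e^{\chi\Delta t},\qquad K\subset U. \tag{3.5}$$
*If, in addition, the coefficients of $H^{\Delta t}$ are algebraic, then:*

*(i) from every initial point, the chain almost surely visits $K$ only finitely often;*

*(ii) every invariant probability measure of the chain gives $K$ zero mass;*

*(iii) from every initial point in $K$, with positive probability, $\liminf_n e^{-\chi n\Delta t}\log|X_n|>0$.*

*Hence, if Hörmander's condition holds everywhere, no consistent polynomial method with algebraic coefficients is statistically stable.*

**Proof** By Lemma 2.2 and Theorem 2.3 it suffices to prove (3.5).

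We first record a convergence property. Let $u,v_1,\dots,v_d$ be piecewise constant on an interval $[0,T]$. Put $u_c=u+\sum c_iv_i$ and $N=\lfloor T/\Delta t\rfloor$. Run (3.3) from $x$ for $N$ steps, with $\Delta W_n$ replaced by $\Delta t\,u_c(n\Delta t)$, and call the result $g_{\Delta t}(x,c)$. Then

$$g_{\Delta t}(x,c)\to\Phi_{u_c}(x)\quad\text{in } C^1 \text{ on compact sets of }(x,c). \tag{3.6}$$

Indeed, by consistency the iterates and their first derivatives obey Euler's recursion for (3.2) and its variational equation, with an error $o(\Delta t)$ per step, uniformly on compact sets. The boundedly many steps containing a jump of the control contribute $O(\Delta t)$. Gronwall's lemma gives (3.6).

*The set $U$.* Fix $x\in K$. For a continuous noise path, let $J_{s,t}$ be the linearized flow along the solution from $x$, and consider the Malliavin matrix
$$\int_0^tJ_{s,t}\Sigma\Sigma^TJ_{s,t}^T\,ds.$$
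Cut $Y$ off outside a ball about $x$. This matrix is then almost surely invertible [15, section 2.3], and for small $t$ the solution stays in the ball with positive probability. The matrix depends continuously on the noise path in the uniform norm, so it is invertible for some piecewise linear path whose solution stays in the ball.

Thus, for some piecewise constant $u$ on $[0,t]$, the derivative of the endpoint with respect to the control is onto. Choose piecewise constant $v_i$ for which $D_c\Phi_{u_c}(x)$ is invertible at $c=0$. By (3.6), a fixed neighbourhood of $x$ lies in $U$ for all small $\Delta t$. Compactness gives $K\subset U$.

*Growth of degrees.* Now let $u$ and $T$ be as in Condition 3.2, and write $g=g_{\Delta t}(\cdot,0)$. Choose $L$ so large that $C=\{V\le L\}$ contains the ball of radius $2$ about $x_*$, and $V$ strictly decreases along (3.2) wherever $V\ge L$. Then $\Phi_u(C)\subset\{V<L\}$, so $g(C)\subset C$ for small $\Delta t$.

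Since $I-D\Phi_u(x_*)$ is invertible, (3.6) shows that $g$ has a fixed point $x_{\Delta t}\to x_*$. The spectral radius $\varrho_{\Delta t}$ of $Dg(x_{\Delta t})$ tends to $\varrho$.

The iterate $g^k$ is a polynomial map of degree at most $e_{kN}$. On the unit ball about $x_{\Delta t}$ it is bounded by $R=\max_C|x|$, for every $k$. Bernstein's inequality states that $|p'(0)|\le(\deg p)\max_{[-1,1]}|p|$ for a real polynomial $p$. Applying it on lines through $x_{\Delta t}$ gives
$$\varrho_{\Delta t}^{\,k}\le|Dg^k(x_{\Delta t})|\le R\,e_{kN}.$$
Letting $k\to\infty$ we obtain $\lambda^N\ge\varrho_{\Delta t}$. As $N\le T/\Delta t$, (3.5) follows. □

### 3.3 Verifying Instability

Assume Condition 3.1. Let $\mathcal G$ be the closure of the set of control maps under $C^1$ convergence on compact sets. It is closed under composition and contains the unforced flow $\phi_t$. We call (3.2) *saturated* if $\mathcal G$ contains every translation $\tau_v(x)=x+v$.

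There are two ways to produce translations. First, the control $c/\epsilon$ on $[0,\epsilon]$ gives $\tau_{\Sigma c}$ in the limit $\epsilon\to0$. In particular (3.2) is saturated when $\Sigma$ is invertible. Second, $\tau_{-w}\circ\phi_\epsilon\circ\tau_w$ is the time-one map of the vector field $\epsilon Y(\cdot+w)$. Hence

$$\tau_{\pm w_\epsilon}\in\mathcal G\ \text{ and }\ \epsilon Y(\cdot+w_\epsilon)\to b\in\mathbb R^d\text{ in } C^1_{\rm loc}\quad\Longrightarrow\quad\tau_b\in\mathcal G. \tag{3.7}$$

**Lemma 3.5** *Let Condition 3.1 hold, let (3.2) be saturated, and suppose that $\det DY(y_0)\ne0$ for some $y_0$. If some product*
$$e^{t_1DY(y_1)}\cdots e^{t_kDY(y_k)},\qquad t_j\ge0,\ y_j\in\mathbb R^d, \tag{3.8}$$
*has spectral radius greater than one, then Condition 3.2 holds.*

**Proof** Let $\Pi$ be the product (3.8) with a further factor $e^{t_0DY(y_0)}$. The function $\det(\Pi-I)$ is analytic in $(t_0,\dots,t_k)$, and it is non-zero when $t_0>0$ is small and the other times vanish. After a small change of the times, therefore, $\Pi$ has spectral radius greater than one and no eigenvalue $1$.

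The maps $x\mapsto\phi_t(x+y)-\phi_t(y)$ belong to $\mathcal G$, fix the origin, and have derivative $I+tDY(y)+O(t^2)$ there. Composing many of them, we find an element of $\mathcal G$ which fixes the origin and whose derivative there is as close as we wish to $\Pi$. A control map sufficiently close to this element has a fixed point of the required kind. □

## 4 The Langevin Equation

Let $q,p\in\mathbb R^m$, let $\gamma>0$, let $\sigma$ be an invertible matrix, and consider

$$dq=p\,dt,\qquad dp=-\gamma p\,dt-\nabla F(q)\,dt+\sigma\,dW. \tag{4.1}$$

Hörmander's condition holds everywhere. The equation is geometrically ergodic under the following condition [13, Theorem 3.2].

**Condition 4.1** *$F$ is a non-negative polynomial and, for some $\alpha>0$ and $\beta\in(0,1)$,*
$$\tfrac12\langle\nabla F(q),q\rangle\ge\beta F(q)+\gamma^2\frac{\beta(2-\beta)}{8(1-\beta)}|q|^2-\alpha.$$

**Theorem 4.2** *Let Condition 4.1 hold. If $F$ is quadratic, then the Euler–Maruyama method is statistically stable. Otherwise Theorem 3.4 applies with any compact $K$, and no consistent polynomial method with algebraic coefficients is statistically stable.*

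**Proof** If $F$ is quadratic then its Hessian is positive definite. For small $\Delta t$, (3.4) is then a stable affine recursion whose Gaussian invariant measures converge as $\Delta t\to0$.

Suppose that $\deg F\ge3$. By [13, (3.9) and the proof of Lemma 3.3], the function
$$V=1+\tfrac12|p|^2+F(q)+\tfrac\gamma2\langle p,q\rangle+\tfrac{\gamma^2}4|q|^2$$
dominates a positive multiple of $|p|^2+|q|^2$, and $\langle\nabla V,Y\rangle\le\gamma(\alpha+\beta)-\gamma\beta V$. A bounded control adds $O(V^{1/2})$, so Condition 3.1 holds.

Translations in $p$ belong to $\mathcal G$. Taking $w_\epsilon=(0,v/\epsilon)$ in (3.7) gives translation by $(v,-\gamma v)$, so the system is saturated. By Condition 4.1, $\nabla F$ is onto, and Sard's theorem gives a point at which
$$DY=\begin{pmatrix}0&I\\-\nabla^2F(q)&-\gamma I\end{pmatrix}$$
is invertible.

It remains to find an expanding product (3.8), which we do by parametric resonance. The Hessian of $F$ is unbounded. Choose $q_j$ with $\kappa_j=|\nabla^2F(q_j)|\to\infty$ and $\kappa_j^{-1}\nabla^2F(q_j)\to S$, where $S$ is symmetric and non-zero. For each $c>0$,
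$$\exp\big(c\kappa_j^{-1}DY(q_j,0)\big)\to\Pi_c=\begin{pmatrix}I&0\\-cS&I\end{pmatrix}.$$
The upper right block of $A=e^{tDY(0)}$ is $A_{12}=tI+O(t^2)$. Fix $t>0$ so small that $A_{12}S$ has a non-zero eigenvalue. As $c\to\infty$,
$$c^{-1}A\Pi_c\to-\begin{pmatrix}A_{12}S&0\\A_{22}S&0\end{pmatrix},$$
so the spectral radius of $A\Pi_c$ tends to infinity. Lemma 3.5 completes the proof. □

For Euler–Maruyama, Assumption 2.1 can be checked by hand. This removes the restrictions on the coefficients and on the time-step.

**Theorem 4.3** *Let $F$ be any real polynomial of degree $k+1\ge3$, and let $\Delta t>0$. The Euler–Maruyama approximation of (4.1) satisfies Assumption 2.1, with $\lambda=\sqrt k$ and $U=\mathbb R^{2m}$. Hence $|X_n|\to\infty$ almost surely, from every initial point.*

**Proof** Write $h=\Delta t$. The iterates satisfy $p_n=(q_{n+1}-q_n)/h$ and
$$q_{n+2}=(2-\gamma h)q_{n+1}-(1-\gamma h)q_n-h^2\nabla F(q_n)+h\sigma\Delta W_n.$$
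Thus $(q_2,p_2)$ is an invertible affine function of $(\Delta W_0,\Delta W_1)$, and $U=\mathbb R^{2m}$.

Let $\hat F$ be the homogeneous part of $F$ of top degree. By induction, $q_{2j}$ and $q_{2j+1}$ have degree at most $k^j$ in the initial data. The part of $q_{2j}$ of degree $k^j$ is the $j$th iterate of $-h^2\nabla\hat F$, applied to $q_0$.

Let $v$ maximize $|\hat F|$ on the unit sphere, so that $\nabla\hat F(v)=av$ with $a\ne0$. The $j$th iterate maps $v$ to $t_jv$, where $t_0=1$ and $t_{j+1}=-h^2a\,t_j^k$. Hence $\big|\log|t_j|\big|=O(k^j)$. The same leading part, divided by $h$, occurs in $p_{2j-1}$, so $e_{2j-1}=e_{2j}=k^j$. Each component of this leading part has at most $(k^j+1)^m$ monomials. It follows that $c_n\ge\exp(-Me_n)$ for some $M$ and all $n$. □

## 5 Dissipative Problems

We return to (3.1), under the following hypothesis. It implies Condition 3.1 with $V=|x|^2$.

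**Condition 5.1** *$Y$ is polynomial, and $\langle Y(x),x\rangle\le\alpha-\beta|x|^2$ for some $\alpha,\beta>0$.*

We call $Y$ a *cascade* if there are orthonormal coordinates, split into blocks $x=(x_1,\dots,x_r)$, in which

$$Y_i(x)=A_i(x_1,\dots,x_{i-1})\,x_i+b_i(x_1,\dots,x_{i-1}),\qquad 1\le i\le r. \tag{5.1}$$

A cascade need not be globally Lipschitz. An example is $Y=(-x_1,-(1+x_1^2)x_2)$.

Suppose that $Y$ has degree two, with quadratic part $B$. Let $\mathcal V_0$ be the range of $\Sigma$. Let $\mathcal V_{j+1}$ be the largest subspace of the convex cone generated by $\mathcal V_j$ and $\{B(v):v\in\mathcal V_j\}$. The noise is *saturating* if $\mathcal V_j=\mathbb R^d$ for some $j$.

**Theorem 5.2** *Let Condition 5.1 hold.*

*(i) If $Y$ is a cascade then, for any $\Sigma$ and all small $\Delta t$, the Euler–Maruyama method has an invariant probability measure $\pi^{\Delta t}$. These measures are tight along every sequence $\Delta t\to0$. If $\Sigma$ is invertible, the law of $X_n$ converges to $\pi^{\Delta t}$ in total variation from every initial point.*

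*(ii) Suppose that $Y$ is not a cascade, that it has degree two, and that the noise is saturating. Then Theorem 3.4 applies with any compact $K$, and no consistent polynomial method with algebraic coefficients is statistically stable.*

*(iii) Suppose that $Y$ is not a cascade, that $\Sigma$ is invertible, and that $Y$ and $\Sigma$ have algebraic coefficients. Then there is a $\Delta t_c>0$ such that, for every algebraic $\Delta t<\Delta t_c$ and almost every $\Delta t<\Delta t_c$, the Euler–Maruyama iterates tend to infinity almost surely from every initial point.*

Thus, for quadratic problems with saturating noise and algebraic data, either Euler–Maruyama is already statistically stable or no consistent polynomial method with algebraic coefficients is.

**Proof** Part (i) is proved in Appendix B. We treat (ii) and (iii) together.

In both cases (3.2) is saturated and Hörmander's condition holds everywhere. This is clear in case (iii). In case (ii), take $w_\epsilon=\epsilon^{-1/2}v$ in (3.7), with $v\in\mathcal V_j$, to obtain translation by $B(v)$. Induction on $j$ gives saturation. The identity $[v,[v,Y]]=2B(v)$ gives Hörmander's condition in the same way.

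By Condition 5.1 and Brouwer's theorem, $Y$ is onto. Hence $\det DY\not\equiv0$, by Sard's theorem.

If some product (3.8) has spectral radius greater than one, then Lemma 3.5 and Theorem 3.4 apply. This gives (ii). It also gives (iii), by (3.5), Lemma 2.2 and Theorem 2.3, because $U=\mathbb R^d$ when $\Sigma$ is invertible. We therefore assume from now on that every product (3.8) has spectral radius at most one.

Take a maximal chain $\mathbb R^d=\mathcal F_1\supsetneq\dots\supsetneq\mathcal F_{r+1}=\{0\}$ of subspaces invariant under all the matrices $DY(x)$. Let $x_i$ be orthonormal coordinates on $\mathcal F_i\ominus\mathcal F_{i+1}$. Then $Y_i$ depends only on $x_1,\dots,x_i$. As $Y$ is not a cascade, we may fix $i$ such that $Y_i$ is not affine in $x_i$.

Put $J(x)=\partial Y_i/\partial x_i$, and let $\mathcal S$ be the semigroup generated by the matrices $e^{tJ(x)}$, $t\ge0$. By maximality of the chain, $\mathcal S$ acts irreducibly. Its elements are diagonal blocks of the block triangular products (3.8), and so have spectral radius at most one.

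We claim that $\mathcal S$ is bounded. Its linear span is an algebra acting faithfully and irreducibly, and is therefore simple. The kernel of the bilinear form $\operatorname{tr}(SS')$ on this algebra is an ideal not containing $I$, so the form is non-degenerate. Choose a basis $S_l$ of the algebra from $\mathcal S$. Since $|\operatorname{tr}(SS_l)|\le d$ for all $S\in\mathcal S$, the claim follows.

*Case (ii).* For $v$ in the $i$th block we have $J(v)=J(0)+G(v)$, where $G$ is linear and $G(v)w=G(w)v$. For every real $t$, the matrix
$$e^{tG(v)}=\lim_{\epsilon\downarrow0}e^{\epsilon J(tv/\epsilon)}$$
lies in the closure of $\mathcal S$. These matrices therefore generate a bounded group, which preserves some inner product $(\cdot,\cdot)$. The trilinear form $(G(v)w,z)$ is symmetric in $v,w$ and skew in $w,z$, so it vanishes. Hence $Y_i$ is affine in $x_i$, a contradiction. This proves (ii).

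*Case (iii).* Define the norm $|v|_*=\sup_{S\in\mathcal S}|Sv|$. Each $e^{tJ(x)}$ has norm at most one for $t\ge0$. By the Lie product formula the same holds for $e^{t\bar J}$, where $\bar J$ is any average of the matrices $J(x)$. It then holds, for $\epsilon>0$, for
$$(I-\epsilon\bar J)^{-1}=\int_0^\infty e^{-t}e^{t\epsilon\bar J}\,dt.$$

Fix a value $a$ of $(x_1,\dots,x_{i-1})$ for which $f(y)=Y_i(a,y)$ has degree $k\ge2$, and let $\hat f$ be the homogeneous part of $f$ of degree $k$. Since $f(y)-f(z)=\bar J(y-z)$ for an average $\bar J$,
$$|y-z-\epsilon(f(y)-f(z))|_*\ge|y-z|_*.$$
Replace $(y,z,\epsilon)$ by $(Ry,Rz,R^{1-k}\epsilon)$ and let $R\to\infty$. This gives the same inequality for $\hat f$.

Suppose that $w=\hat f(y)$ and $\hat f(w)=0$. Taking $z=tw$ shows that $t\mapsto|y-tw|_*$ is non-decreasing on all of $\mathbb R$, which forces $w=0$. Hence no iterate of $\hat f$ vanishes identically.

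Since $\Sigma$ is invertible, a suitable constant value of $\Delta W_n$ in (3.4) keeps the first $i-1$ blocks equal to $a$. The $i$th block then evolves by a polynomial map with leading part $\Delta t\,\hat f$, whose $n$th iterate has degree $k^n$. So $\lambda\ge k$, and (iii) follows from Lemma 2.2 and Theorem 2.3. □

In a cascade, the coordinates of the first block are linear functionals which annihilate the nonlinear terms and satisfy a closed system of equations. This makes the hypothesis of (ii) easy to check.

**Example** Consider the Lorenz equations, with $\sigma,b>0$ and $r\in\mathbb R$:

$$\begin{aligned}dx&=\sigma(y-x)\,dt+dW_1,\\ dy&=(rx-y-xz)\,dt+dW_2,\\ dz&=(xy-bz)\,dt.\end{aligned} \tag{5.2}$$

Condition 5.1 holds after a shift of $z$ by $\sigma+r$. Here $B=(0,-xz,xy)$, so $B(1,\pm1,0)=(0,0,\pm1)$ and the noise is saturating. Only multiples of $x$ annihilate $B$, and the equation for $x$ is not closed. Hence Theorem 5.2(ii) applies for all these parameters, whether or not the deterministic flow is chaotic. □

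**Example** If the components of $B$ are linearly independent, then $Y$ is not a cascade. This is so for the Lorenz 96 model
$$Y_j=(x_{j+1}-x_{j-2})x_{j-1}-x_j+f,\qquad j\in\mathbb Z/d\mathbb Z,\quad d\ge4,$$
since $x_{j-2}x_{j-1}$ occurs only in $Y_j$. Two adjacent coordinate directions generate the next, so noise at two adjacent sites is saturating.

Linear independence also holds for any Fourier–Galerkin truncation of the two-dimensional Navier–Stokes equations in which every mode has a non-zero quadratic term, because different modes involve different monomials. Theorem 5.2(ii) then applies for any saturating set of forced modes; see [1] for such sets. □

**Theorem 5.3** *For all real $\sigma\ne0$, $r$ and $b$, and all $\Delta t>0$, the Euler–Maruyama approximation of (5.2) satisfies Assumption 2.1, with $\lambda=(1+\sqrt5)/2$ and $U=\mathbb R^3$. Hence $|X_n|\to\infty$ almost surely, from every initial point.*

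**Proof** Write $h=\Delta t$ and $X_n=(x_n,y_n,z_n)$. The noise can give $x_1,y_1,x_2,y_2$ any values, while $z_2=(1-hb)z_1+hx_1y_1$ and $z_1$ does not depend on the noise. So $U=\mathbb R^3$.

Let $f_1=1$, $f_2=2$ and $f_{n+2}=f_{n+1}+f_n$. By induction, for $n\ge1$, $x_n$ has degree $f_n$ in the initial data, $y_n$ and $z_n$ have degree $f_{n+1}$, and the leading parts satisfy
$$\hat x_{n+1}=h\sigma\hat y_n,\qquad\hat y_{n+1}=-h\hat x_n\hat z_n,\qquad\hat z_{n+1}=h\hat x_n\hat y_n.$$
At the point $(1,1,1)$ we have $(\hat x_1,\hat y_1,\hat z_1)=(1,-h,h)$. There $l_n=\log|\hat y_n|=\log|\hat z_n|$ is finite, and $l_{n+1}=l_n+l_{n-1}+\log|h^2\sigma|$ for $n\ge2$. Thus $|l_n|=O(f_{n+1})$. Since $e_n=f_{n+1}$ and $\hat y_n$ has at most $(e_n+1)^3$ monomials, Assumption 2.1 follows. □

## A Appendix: Proofs of Lemma 2.2 and Theorem 2.3

Step 1 bounds the coefficients of $H_n$ from above and below. Step 2 shows that, from a point of $U$, the noise makes any polynomial with a moderate leading coefficient large, with a probability independent of its degree. Step 3 applies this at the record times and works backwards from them.

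For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. For a polynomial map, take the maximum over components. Put $s_n=e_0+\dots+e_{n-1}$, and write $\log=\log^+-\log^-$. Constants $C$ do not depend on $n$ and may change from line to line.

**Step 1.** The identity

$$H_n(x;\xi_0,\dots,\xi_{n-1})=H_{n-1}(H(x,\xi_0);\xi_1,\dots,\xi_{n-1}) \tag{A.1}$$

gives $\|H_n\|\le\|H_{n-1}\|\max\{1,\|H\|\}^{e_{n-1}}$. Also, $\xi_j$ enters $X_n$ only through $X_{j+1}$. Hence

$$\|H_n\|\le e^{Cs_n},\qquad\deg_{\xi_j}H_n\le Ce_{n-1-j}. \tag{A.2}$$

Consequently, for $n\ge1$,

$$\log^+|X_n|\le e_n\log^+|X_0|+C\sum_{j<n}e_{n-1-j}\big(1+\log^+|\xi_j|\big). \tag{A.3}$$

Along a record sequence, (2.2) gives

$$s_N\le e_N/(\mu_1-1). \tag{A.4}$$

**Lemma A.1** *Let $\zeta_1,\dots,\zeta_l$ be independent, with a common law which is either non-degenerate Gaussian or uniform on $[-1,1]$. Let $Q$ be a polynomial and $A\ge0$. Suppose that $\|Q\|\le e^A$, that some coefficient of $Q$ has modulus at least $e^{-A}$, and that $\sum_j\deg_{\zeta_j}Q\le A$. Then*
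$$\mathbb E\log^-|Q(\zeta)|\le CA,$$
*where $C$ depends only on the common law, and not on $l$.*

**Proof** There is a $C_0$ such that $\mathbb E\log|\zeta_1-z|\ge\log^+|z|-C_0$ for all $z\in\mathbb C$. Every coefficient $a_j$ of a polynomial $p(t)=a\prod_{i\le k}(t-z_i)$ satisfies $|a_j|\le2^k|a|\prod_i\max\{1,|z_i|\}$. Thus
$$\mathbb E\log|p(\zeta_1)|\ge\log|a_j|-(C_0+\log2)k.$$
Applying this to one variable at a time gives $\mathbb E\log|Q|\ge-CA$. On the other hand $\mathbb E\log^+|Q|\le A+A\,\mathbb E\log^+|\zeta_1|$. Subtracting proves the lemma. □

**Proof (Lemma 2.2)** (i) The coefficients of $H$ lie in a number field. Choose a positive integer $q$ such that those of $qH$ are algebraic integers. By (A.1), the coefficients of $q^{s_n}H_n$ are algebraic integers too. Applying (A.2) to the conjugates of $H$ shows that all conjugates of these coefficients have modulus at most $e^{Cs_n}$. The field norm of a non-zero algebraic integer has modulus at least one. So every non-zero coefficient of $H_n$ has modulus at least $e^{-Cs_n}$, and (A.4) gives the result.

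(ii) Regard $H_n$ as a polynomial in $(x,\xi,\theta)$. The preceding bounds on coefficients still hold, and (A.1) gives $\deg_\theta H_n\le Cs_n$. Outside a null set of $\theta$, all the $e_n$ take their generic values. We may assume that these have growth rate $\lambda>1$, and we fix a record sequence for them.

For $N$ in this sequence, let $Q_N(\theta)\not\equiv0$ be the coefficient of a monomial $x^\alpha\xi^\beta$ with $|\alpha|=e_N$. If $\theta$ is standard Gaussian, Lemma A.1 and (A.4) give $\mathbb E\log^-|Q_N(\theta)|\le Ce_N$. By Fatou's lemma, $\liminf_N e_N^{-1}\log^-|Q_N(\theta)|$ is finite for almost every $\theta$. A subsequence of a record sequence is a record sequence, so Assumption 2.1 holds for these $\theta$. □

**Step 2.** The real states reachable from $x$ may form a small part of $\mathbb R^d$. We get round this by passing through complex values of the noise.

**Lemma A.2** *Let $x\in U$ and $M>0$. There are an integer $n_0$, a number $p>0$ and a neighbourhood $\mathcal O$ of $x$ with the following property. Let $P$ be a polynomial on $\mathbb R^d$ of any degree $k\ge1$, in which some monomial of degree $k$ has a coefficient of modulus at least $e^{-Mk}$. Then*
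$$\mathbb P^y\big(\log|P(X_{n_0})|\ge k\big)\ge p\qquad\text{for all }y\in\mathcal O.$$

**Proof** Take $n_0$ from the definition of $U$, let $\nu=mn_0$, and write $\Psi_y=H_{n_0}(y;\cdot):\mathbb C^\nu\to\mathbb C^d$. The map $\Psi_x$ is dominant. By Chevalley's theorem, the image of the set on which it has rank $d$ contains $\{f\ne0\}$ for some non-zero polynomial $f$.

Let $R_*\ge1$, to be chosen below. There is a torus $\mathbb T=\{|z_i|=R_i,\ 1\le i\le d\}$, with all $R_i\ge R_*$, on which $f$ has no zero. Indeed, if $R_i=t^{w_i}$ with the $w_i>0$ rationally independent and $t$ large, one monomial of $f$ dominates the sum of the others.

By the implicit function theorem and compactness, there are $R>0$ and a neighbourhood $\mathcal O$ of $x$ such that, for all $y\in\mathcal O$, the image under $\Psi_y$ of the polydisc of radius $R$ contains $\mathbb T$. Put $Q(\zeta)=P(\Psi_y(R\zeta))$. Cauchy's estimate gives
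$$\|Q\|\ge\max_{\mathbb T}|P|\ge(e^{-M}R_*)^k.$$

The degree of $Q$ is at most $Dk$, where $D=\deg H_{n_0}$. So $Q/\|Q\|$ has a coefficient of modulus at least $(Dk+1)^{-\nu}$. Let $\zeta$ be uniform on $[-1,1]^\nu$. By Lemma A.1 and Markov's inequality, $|Q(\zeta)|\ge e^{-C_1k}\|Q\|$ with probability at least $1/2$.

The constant $C_1$ depends only on $\nu$ and $D$, and not on $R_*$ or $R$. We may therefore take $R_*=e^{M+C_1+1}$. Then $\log|P\circ\Psi_y|\ge k$ on at least half of the cube $[-R,R]^\nu$. The density of the noise is bounded below on this cube, and the lemma follows. □

**Step 3. Proof (Theorem 2.3)** Let $N$ run through the record sequence of Assumption 2.1. Choose a component of $H_N$, and a monomial $x^\alpha$ with $|\alpha|=e_N$, whose coefficient $Q_N(\xi)$ has a coefficient of modulus $c_N$. By (A.2) and (A.4), Lemma A.1 applies to $Q_N$ with $A=Ce_N$. So there is an $M'$, independent of $N$, such that
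$$\mathbb P\big(|Q_N(\xi)|\ge e^{-M'e_N}\big)\ge\tfrac12.$$

Fix $x\in U$, and take $n_0$, $p$ and $\mathcal O$ from Lemma A.2 with $M=M'$. We have
$$X_{n_0+N}=H_N(X_{n_0};\xi_{n_0},\dots,\xi_{n_0+N-1}),$$
and the noise variables shown are independent of $X_{n_0}$. Conditioning on them gives
$$\mathbb P^y\big(\log|X_{n_0+N}|\ge e_N\big)\ge p/2,\qquad y\in\mathcal O.$$
Hence, with probability at least $p/2$, we have $\log|X_{n_0+N}|\ge e_N$ for infinitely many $N$ in the sequence.

On this event fix $n$, and apply (A.3) between the times $n_0+n$ and $n_0+N$. Divide by $e_N$, use (2.2), and let $N\to\infty$ through these values. The result is
$$1\le\lambda^{-n}\log^+|X_{n_0+n}|+C\sum_{j\ge n}\mu_1^{-j}\big(1+\log^+|\xi_{n_0+j}|\big).$$
The series converges almost surely, so its tail tends to zero as $n\to\infty$. Let
$$\mathcal E=\Big\{\liminf_n\lambda^{-n}\log|X_n|>0\Big\},\qquad\psi(y)=\mathbb P^y(\mathcal E).$$
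We have shown that $\psi\ge p/2$ on $\mathcal O$. This proves (i), and shows that $\psi$ is bounded away from zero on each compact $K\subset U$.

The event $\mathcal E$ is invariant under the time shift. By the Markov property and Lévy's zero–one law, $\psi(X_n)\to\mathbf 1_{\mathcal E}$ almost surely, from any initial point. Off $\mathcal E$, therefore, the chain visits $K$ only finitely often. On $\mathcal E$ the same is true, because $|X_n|\to\infty$. Finally, if $\pi$ is invariant then $\pi(K)=\mathbb P^\pi(X_n\in K)\to0$. This proves (ii). □

## B Appendix: Proof of Theorem 5.2(i)

A large excursion of one block can destabilize the blocks after it, but only for a limited time. We make this precise by comparing the logarithms of the blocks with queues in series. Throughout, $h=\Delta t$ is small and $X_0=0$. We write $X^i_n$ for the $i$th block of $X_n$.

**Step 1.** In Condition 5.1, set $x_j=0$ for $j>i$ and let $|x_i|\to\infty$. By (5.1) this gives $\langle A_iv,v\rangle\le-\beta|v|^2$, and so
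$$|I+hA_i|\le1-\beta h+\tfrac12h^2|A_i|^2.$$

Divide time into periods of $\nu=\lceil1/h\rceil$ steps. In period $k$, that is for $k\nu\le n\le(k+1)\nu$, put
$$Z_n=\Sigma\big(W(nh)-W(k\nu h)\big),\qquad y_n^0=|Z_n|,\qquad y^i_n=|X_n^i-Z_n^i|\quad(1\le i\le r).$$
For a sufficiently large integer $q\ge\deg Y$, (3.4) and (5.1) give

$$y^i_{n+1}\le(1-\beta h+h^2S^q)\,y_n^i+hS^q,\qquad S=2+\sum_{j=0}^{i-1}y_n^j. \tag{B.1}$$

Let $\rho_i=h^{-\epsilon(2q)^i}$, with $\epsilon>0$ so small that $h\rho_r^{2q}\to0$ as $h\to0$. Define
$$L_k^0=\log^+\frac{\max_ny_n^0}{\rho_0},\qquad L_k^i=\log^+\frac{|X^i_{k\nu}|}{\rho_i},\qquad\Lambda_k^i=\sum_{j=0}^{i-1}L^j_k,$$
where the maximum is over period $k$. The variables $L^0_k$ are independent and identically distributed.

Suppose that $y^j_n\le\rho_j$ throughout the period, for all $j<i$. Then $S^q\le\rho_i^{3/4}$, and (B.1) gives
$$y^i_{n+1}\le(1-\beta h/2)\,y^i_n+h\rho_i^{3/4}.$$
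It follows that $y_n^i\le\max\{|X^i_{k\nu}|,\rho_i\}$ throughout the period, and that
$$|X^i_{(k+1)\nu}|\le e^{-\beta/2}|X^i_{k\nu}|+\tfrac2\beta\rho_i^{3/4}+\rho_0\le e^{-\beta/4}\max\{|X^i_{k\nu}|,\rho_i\}.$$
By induction on $i$, these conclusions hold whenever $\Lambda^i_k=0$.

In any period, (B.1) gives the crude bound
$$2+y^i_{n+1}\le(2+y_n^i)\prod_{j<i}(2+y_n^j)^{q+1}.$$
Another induction on $i$ shows that, for some constant $C$,

$$\max_n\log(2+y_n^i)\le L_k^i+h^{-C}(1+\Lambda_k^i). \tag{B.2}$$

Put $c=\beta/4$ and $\omega(t)=(1+t)\mathbf 1_{t>0}$. Combining the two cases, we find a fixed negative power $\kappa\ge c$ of $h$ such that

$$L^i_{k+1}\le\big(L^i_k-c+\kappa\,\omega(\Lambda^i_k)\big)^+,\qquad1\le i\le r. \tag{B.3}$$

The right side is non-decreasing in each $L^j_k$. So the $L^i_k$ are dominated by the solution of (B.3) with equality and zero initial data. From now on $L$ and $\Lambda$ refer to that solution.

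**Step 2.** Call a random variable depending on $h$ *negligible* if each of its moments is $O(h^l)$ for every $l$. Let $\tau_i$ be the first $k\ge1$ with $L^1_k=\dots=L_k^i=0$, so that $\tau_0=1$, and put
$$\Gamma_i=\sum_{0\le k<\tau_i}\omega(\Lambda_k^{i+1}).$$
Note that $\tau_i\le1+\Gamma_i$.

**Lemma B.1** *Each $\Gamma_i$, $0\le i\le r$, is negligible.*

**Proof** For $i=0$ this follows from the Gaussian tail of the maximum of Brownian motion over a time $\nu h\le2$.

Suppose that $\Gamma_{i-1}$ is negligible. The successive returns of $(L^1,\dots,L^{i-1})$ to zero divide time into cycles. These yield independent copies $\Gamma^{(1)},\Gamma^{(2)},\dots$ of $\Gamma_{i-1}$, each of which is either zero or at least one. So if $L^i$ has the value $a$ at the start of cycle $j$, its value at the start of the next is at most $(a-c+2\kappa\Gamma^{(j)})^+$.

Let $\eta$ be the first $n\ge1$ with $\sum_{j\le n}(2\kappa\Gamma^{(j)}-c)\le0$. Then $L^i=0$ after $\eta$ cycles. Since $\kappa\Gamma_{i-1}$ is negligible, the Marcinkiewicz–Zygmund inequality gives $\mathbb P(\eta>n)\le C_ln^{-l}$ for every $l$, uniformly for small $h$.

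Let $G=\sum_{j\le\eta}\Gamma^{(j)}$. The event $\{\eta\ge j\}$ is independent of $\Gamma^{(j)}$, so for $p\ge1$
$$(\mathbb E\,G^p)^{1/p}\le(\mathbb E\,\Gamma_{i-1}^p)^{1/p}\sum_{j\ge1}\mathbb P(\eta\ge j)^{1/p}.$$
Thus $G$ is negligible. Now $c(\eta-1)\le2\kappa G$ and $\tau_i\le\eta+G$, while $L_k^i\le\kappa G$ for $k<\tau_i$. Therefore
$$\Gamma_i\le G+(\tau_i-1)(1+\kappa G)\le G+(1+2\kappa/c)\,G\,(1+\kappa G),$$
which is negligible. □

**Step 3.** By Lemma B.1, $\mathbb E\tau_r<\infty$ for small $h$. By the renewal–reward theorem, the long-run expected fraction of periods with $\Lambda^{r+1}_k>t$ is
$$\frac{\mathbb E\,\#\{k<\tau_r:\Lambda_k^{r+1}>t\}}{\mathbb E\tau_r}.$$
This tends to zero as $t\to\infty$, and it is at most $\mathbb E\Gamma_r$ when $t=0$.

By (B.2), the time averages of the laws of $X_n$ are therefore tight. The chain is Feller, so any limit point $\pi^h$ is invariant. In a period with $\Lambda^{r+1}_k=0$ we have $|X_n|\le\rho_0+\dots+\rho_r\le R$, where $R=2\rho_r$. Hence

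$$\pi^h(|x|>R)\le\mathbb E\Gamma_r\to0\quad\text{as }h\to0. \tag{B.4}$$

Let $f(x)=\min\{|x|^2,R^2\}$. If $|x|>R$ then $\mathbb E^xf(X_1)\le f(x)$. If $|x|\le R$ then $h|Y(x)|^2\le1$, and Condition 5.1 gives
$$\mathbb E^xf(X_1)-f(x)\le h\big(C-2\beta|x|^2\big),$$
with $C$ independent of $h$. Integrating against $\pi^h$ we obtain
$$\int_{|x|\le R}|x|^2\,\pi^h(dx)\le\frac C{2\beta}.$$
Together with (B.4), this proves tightness along every sequence $h\to0$.

If $\Sigma$ is invertible, the chain has an everywhere positive transition density. Doob's theorem then gives uniqueness of $\pi^h$, and convergence to it in total variation from every initial point. □
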